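# A short proof and a correction of the expansions for conditional density estimators with covariate measurement error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Zhou (2020) gave asymptotic expansions for a one-step and a two-step kernel estimator of a conditional density when the covariate is observed with error. We obtain the bias of both from one observation: the mean of the deconvolved numerator is an ordinary kernel smoothing of a single function. Their theorem on the one-step estimator then follows in a few lines. Their theorem on the two-step estimator is false as stated, as we show by example. We prove a corrected version with the same dominating bias. For ordinary smooth errors it also has their rate, provided that the covariate bandwidth is of no larger order than the response bandwidth.

**MSC:** Primary 62G08; secondary 62G20.

**Keywords:** Bias, counterexample, deconvoluting kernel, two-step estimator.

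## 1. Introduction

Kernel estimation of the conditional density $p(y|x)$ of a response $Y$ given a covariate $X$ goes back to Rosenblatt (1969). Hyndman et al. (1996) studied the usual ratio estimator, along with a variant that first subtracts an estimated regression function from the responses. Hansen (2004) analysed this two-step variant further.

Suppose that one observes independent copies $(W_j,Y_j)$, $j=1,\dots,n$, of $(W,Y)$, where
$$W=X+U.$$
The error $U$ is independent of $(X,Y)$ and has mean zero, finite variance and a known density $f_U$. Huang and Zhou (2020), henceforth HZ, adapted both estimators to this model. Their Theorems 3.1 and 3.2 give expansions of the one-step estimator $\hat p_3$ and the two-step estimator $\hat p_4$. The proofs import bias expansions from Scott (2015), variance lemmas from Delaigle et al. (2009), and Hansen's analysis of the two-step estimator. They also require a calculation of the derivatives of the joint density of $W$ and a regression residual.

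We use none of these ingredients. The bias comes from a change of variables, and the variance from Plancherel's identity or Minkowski's inequality. This proves Theorem 3.1 of HZ in full, once the smoothness implicit in its fourth-order remainder is made explicit.

Theorem 3.2 of HZ cannot be proved as stated. For Laplace errors it fails with bandwidths that meet all of its hypotheses. For normal errors, $\hat p_4$ can diverge even with equal bandwidths and a known regression function. We prove a corrected statement under explicit conditions on the first step, which may use the same data as the second.

The tools are classical. The unbiasedness identity and the Plancherel bound for deconvoluting kernels are those of Stefanski and Carroll (1990) and Fan (1991). Nickl and Reiß (2012) and Söhl and Trabs (2012) treated deconvolution as a Fourier multiplier, and our Lemma B.1 is a rescaled form of Lemma 5(ii) of the latter paper. The integration by parts in Lemma B.2 is the device of Nadaraya (1965) and Schuster (1969).

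In Section 2 we write the two estimators as members of one family. Section 3 states the results, and Section 4 describes what they leave open. The proofs are in Appendices A–D.

## 2. The estimators

### 2.1. The rationale

Write $\phi_f(t)=\int e^{itw}f(w)\,dw$, and let $\phi_U$ be the characteristic function of $U$. As in HZ, $\phi_U$ has no zeros, and we put $\psi=1/\phi_U$. The densities $p$ of $(X,Y)$ and $p^*$ of $(W,Y)$ satisfy $p^*(\cdot,y)=p(\cdot,y)*f_U$. This convolution is undone by
$$\mathscr T_xf=\frac1{2\pi}\int e^{-itx}\psi(t)\phi_f(t)\,dt.\tag{2.1}$$
Applying $\mathscr T_x$ to an estimator of $p^*(\cdot,y)$ therefore gives an estimator of $p(x,y)$.

### 2.2. One family containing both estimators

Fix $(x,y)$. For kernels $K_\ell$ and nonrandom bandwidths $h_\ell\to0$, let $L_\ell(u)=K_\ell(u/h_\ell)/h_\ell$. For a centring function $g$, put
$$N_g(w)=\frac1n\sum_{j=1}^nL_1(W_j-w)\,L_2\{Y_j-g(W_j)-y+g(w)\},$$
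$$\hat q_g=\mathscr T_xN_g,\qquad \hat f_X(x)=\frac1n\sum_{j=1}^n\mathscr T_x\{L_1(W_j-\cdot)\},\qquad \hat p(y|x;g)=\frac{\hat q_g}{\hat f_X(x)}.$$
The estimators of HZ are
$$\hat p_3(y|x)=\hat p(y|x;0),\qquad \hat p_4(y|x)=\hat p(y|x;\hat m^*).$$
Here $\hat m^*$ is the local linear estimator of $m^*(w)=E(Y|W=w)$ with bandwidth $h_3$. Its kernel $K_3$ is Gaussian, as in their implementation.

## 3. Asymptotic properties

### 3.1. Preamble

**Definition 3.1.** $U$ is ordinary smooth of order $b>0$ if $|t^b\phi_U(t)|\to c$ and $|t^{b+1}\phi_U'(t)|\to cb$ as $t\to\infty$, for some $c>0$.

**Definition 3.2.** $U$ is super smooth of order $b>0$ if, for some $d_0,d_1,d_2>0$ and all large $|t|$,
$$d_0|t|^{b_0}e^{-|t|^b/d_2}\le|\phi_U(t)|\le d_1|t|^{b_1}e^{-|t|^b/d_2}.$$

We allow any real $b_0$ and $b_1$, so that the normal law is included with $b_0=0$. Below, $c$ and $C$ denote positive constants that do not depend on $n$. The two definitions give, respectively,
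$$|\psi(t)|\le C(1+|t|)^b,\qquad|\psi'(t)|\le C(1+|t|)^{b-1},\tag{3.1}$$
$$\max_{|t|\le1/a}|\psi(t)|\le Ca^{b_0}\exp(a^{-b}/d_2)\quad\text{for small }a>0.\tag{3.2}$$

Let $C_b^r$ be the space of functions with bounded continuous derivatives of orders $0,\dots,r$, with norm $\|\cdot\|_{C^r}$. For ordinary smooth $U$, let $k$ be the least integer exceeding $b+1$. Put
$$h=\min(h_1,h_2),\qquad\eta_n=(nh_1h_2)^{-1/2},\qquad\mu_{2,\ell}=\int s^2K_\ell(s)\,ds.$$

**Conditions K.** For $\ell=1,2$:

- (K1) $K_\ell$ is even and square integrable, $\int K_\ell=1$, and $\int s^2|K_\ell|<\infty$.
- (K2) If $U$ is ordinary smooth, then $|s|^b\phi_{K_1}(s)$ is integrable and square integrable. If $U$ is super smooth, then $\phi_{K_1}$ vanishes outside $[-1,1]$.
- (K3) $\phi_{K_\ell}(s)=1-\mu_{2,\ell}s^2/2+s^4\phi_{M_\ell}(s)$ for an integrable function $M_\ell$.
- (K4) $K_\ell\in C_b^{k+3}$ and $|K_\ell^{(j)}(s)|\le C(1+|s|)^{-2}$ for $0\le j\le k+3$.

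**Conditions S.**

- (S1) $p\in C_b^4$, $f_X\in C_b^4$ and $f_X(x)>0$.
- (S2) $p\in C_b^{k+4}$.

Conditions (K4) and (S2) are used only for the two-step estimator. Conditions (K1) and (K2) are part of the setting of HZ. Conditions (K3) and (S1) supply the fourth-order kernel expansions that HZ quote without listing hypotheses.

Taylor's formula gives (K3) whenever $\int s^4|K_\ell|<\infty$. It also holds for the kernel of HZ with $\phi_K(s)=(1-s^2)_+^3$. In that case $\phi_M(s)$ equals $3-s^2$ on $[-1,1]$ and $(3s^2-1)/s^4$ elsewhere, so $M$ is integrable by inequality (B.2). This kernel and the Gaussian kernel both satisfy (K4).

With subscripts denoting partial derivatives, define
$$\mathrm{DB}(g)=\frac{\{p_{xx}(x,y)+J_g-p(y|x)f_X''(x)\}\mu_{2,1}h_1^2+p_{yy}(x,y)\mu_{2,2}h_2^2}{2f_X(x)},$$
$$J_g=\mathscr T_x\{g''p^*_y(\cdot,y)+(g')^2p^*_{yy}(\cdot,y)+2g'p^*_{xy}(\cdot,y)\}.$$
For affine $g$ with slope $\alpha$, this is read as $J_g=\alpha^2p_{yy}(x,y)+2\alpha p_{xy}(x,y)$. Lemma B.1 gives it a meaning for the other $g$ that we consider. The dominating biases $\mathrm{DB}_3$ and $\mathrm{DB}_4$ of HZ are $\mathrm{DB}(0)$ and $\mathrm{DB}(m^*)$.

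All our expansions have the form
$$\hat p(y|x;\hat g)-p(y|x)=\mathrm{DB}(g)+O(h_1^4+h_2^4)+O_p(r_n).\tag{3.3}$$
The term $O(h_1^2h_2^2)$ in HZ is contained in $O(h_1^4+h_2^4)$.

### 3.2. Properties of the one-step estimator

**Theorem 3.1.** *Assume (K1)–(K3) and (S1). Let $r_n=h_1^{-b}\eta_n$ if $U$ is ordinary smooth, and $r_n=h_1^{b_0}\exp(h_1^{-b}/d_2)\eta_n$ if $U$ is super smooth. If $r_n\to0$, then (3.3) holds with $\hat g=g=0$.*

This contains Theorem 3.1 of HZ. Their bandwidth conditions imply $r_n\to0$. Their super smooth rate has $b_2=b_0I(b_0<0.5)$ in place of $b_0$, and $b_2\le b_0$.

### 3.3. Properties of the two-step estimator

Theorem 3.2 of HZ asserts that $\hat p_4$ satisfies (3.3) with $g=m^*$ and with the rates they give for $\hat p_3$. Its bandwidth hypotheses are $h_3=O(h_2)$ and
$$nh_1^{1+2b}h_2(h_1^2+h_2^2)^2\to\infty\tag{3.4}$$
for ordinary smooth $U$. For super smooth $U$, (3.4) is replaced by
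$$nh_1^{1-2b_2}h_2\exp(-2h_1^{-b}/d_2)(h_1^2+h_2^2)^2\to\infty.\tag{3.5}$$

Their proof assumes that, because $N_0$ and $N_{\hat m^*}$ have variances of the same order, so do their transforms. But $\mathscr T_x$ is unbounded. If $\psi(t)=1+t^2$, then $\mathscr T_xf=f(x)-f''(x)$. Each derivative of $N_g$ can produce a factor $g'/h_2$, which is absent when $g=0$.

**Proposition 3.1.** *Let $X$ be the sum of nine independent copies of $U$, and let $Y=X+\varepsilon$ with $\varepsilon\sim N(0,1)$ independent of everything else. Let $K_1=K_2=K$, where $\phi_K(s)=\exp\{-s^2/(1-s^2)\}I(|s|<1)$.*

*(a) Let $\phi_U(t)=(1+t^2)^{-1}$, $h_1=n^{-1/12}$ and $h_2=h_3=n^{-1/8}$. Then (3.4) holds and the remainder claimed by HZ is $O_p(n^{-11/48})$, but*
$$n^{11/48}\,|\hat p_4(0|0)-p(0|0)-\mathrm{DB}(m^*)|\to\infty\quad\text{in probability}.$$

*(b) Let $U\sim N(0,1)$ and $h_1=h_2=(2/\log n)^{1/2}$. Then (3.5) holds, but $|\hat p(0|0;m^*)|\to\infty$ in probability.*

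The correction is to evaluate the cost of deconvolution at the finest scale on which $N_g$ varies. We need a condition on the first step. Write $|\delta|_h=\max_{0\le j\le k}h^j\|\delta^{(j)}\|_\infty$.

**Condition F.** $\hat g=g_n+\delta$, where $g_n$ and $g$ are nonrandom, $g'\in C_b^{k+3}$, $\|g_n-g\|_{C^{k+4}}=O(h_2^2)$, and $|\delta|_h=O_p(\eta_n)$.

The function $\delta$ may depend on the sample in any way.

**Theorem 3.2.**

*(i) Let $U$ be ordinary smooth, and assume Conditions K, S and F. Put $r_n=h^{-b}\eta_n$ and $\rho_n=hh_2/h_1$. If $r_n\to0$ and $\eta_n=o(\rho_n)$, then (3.3) holds.*

*(ii) Let $U$ be super smooth, assume (K1)–(K3) and (S1), and let $\phi_{K_2}$ vanish outside $[-1,1]$. Let $\hat g=g$ be nonrandom and affine with slope $\alpha$. Put*
$$\bar h=(h_1^{-1}+|\alpha|h_2^{-1})^{-1},\qquad r_n=\bar h^{b_0}\exp(\bar h^{-b}/d_2)\eta_n.$$
*If $r_n\to0$, then (3.3) holds.*

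If $h_1=O(h_2)$, then $h\asymp h_1$ and $\rho_n\asymp h_2$. In that case (3.4) implies both bandwidth hypotheses of (i), and for $g=m^*$ the conclusion is exactly that of HZ. For the local linear first step we obtain the following.

**Corollary 3.1.** *Let $U$ be ordinary smooth, and assume Conditions K and S. Suppose that $f_W$ and $m^*f_W$ are in $C_b^{k+6}$, and that $E(Y^4|W=w)f_W(w)$ is bounded. Let $\chi$ be a smooth function that equals one near $x$ and is supported in a compact interval on which $f_W>0$. Assume (3.4), $h_1=O(h_2)$ and $h_3\asymp h_2$, and put $r_n=(nh_1^{1+2b}h_2)^{-1/2}$.*

*Then (3.3) holds with $\hat g=\chi\hat m^*$ and $g=\chi m^*$. If $\psi$ is a polynomial, as for Laplace errors, and $K_1$ is a Schwartz function, then (3.3) also holds for $\hat p_4$ itself, with $g=m^*$.*

## 4. Discussion

The dominating bias found by HZ is correct in every case treated here. What changes is the stochastic term of the two-step estimator. For ordinary smooth errors, the response bandwidth should not be of smaller order than the covariate bandwidth if their rate is to be kept. For super smooth errors, the slope of the centring function enters the exponent, so a bias reduction can come with a much larger variance.

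Two cases are not covered. For a general ordinary smooth error, $\mathscr T_x$ is not local, and we verify Condition F for the local linear estimator only after cutting it off in the tails. For super smooth errors, we make no claim about nonlinear or estimated centring functions.

## Appendix A: Proof of Theorems 3.1 and 3.2(ii)

### A.1. A smoothing formula

After Fourier inversion, (K3) says that for $q\in C_b^4$,
$$\int L_\ell\,q=q(0)+\tfrac12\mu_{2,\ell}h_\ell^2q''(0)+h_\ell^4\int M_\ell(s)q^{(4)}(h_\ell s)\,ds.$$
Let $G\in C_b^4(\mathbb R^2)$. Apply this identity in $u$ and then in $v$, using $\int L_2(v)G_{uu}(0,v)\,dv=G_{uu}(0,0)+O(h_2^2)$. The result is
$$\iint L_1(u)L_2(v)G(u,v)\,du\,dv=\left\{G+\tfrac12\mu_{2,1}h_1^2G_{uu}+\tfrac12\mu_{2,2}h_2^2G_{vv}\right\}(0,0)+O(h_1^4+h_2^4).\tag{A.1}$$

### A.2. Approximation of the numerator

Let $g$ be affine with slope $\alpha$; Theorem 3.1 has $\alpha=0$. Put $L(u,v)=L_1(u)L_2(v-\alpha u)$. Then $\hat q_g$ is the average of the variables $D(W_j-x,Y_j-y)$, where
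$$D(u,v)=\frac1{2\pi}\int e^{-itu}\psi(-t)\phi_{L(\cdot,v)}(t)\,dt.$$
This integral converges absolutely, by (K2) if $\alpha=0$, and because $L(\cdot,v)$ is band-limited otherwise.

Since $Ee^{-itU}=1/\psi(-t)$, we have $ED(u+U,v)=L(u,v)$. Hence $E\hat q_g$ is the left side of (A.1) with $G(u,v)=p(x+u,y+v+\alpha u)$. This gives
$$E\hat q_g=p(x,y)+\tfrac12\mu_{2,1}h_1^2\{p_{xx}(x,y)+J_g\}+\tfrac12\mu_{2,2}h_2^2p_{yy}(x,y)+O(h_1^4+h_2^4).\tag{A.2}$$

The bivariate Fourier transform of $D$ is
$$\Lambda(t,\tau)=\psi(-t)\,\phi_{K_1}\{h_1(t+\alpha\tau)\}\,\phi_{K_2}(h_2\tau).\tag{A.3}$$
As $\|p^*\|_\infty\le\|p\|_\infty$, Plancherel's identity yields
$$\operatorname{Var}(\hat q_g)\le\frac Cn\|D\|_2^2=C'\eta_n^2\iint\left|\phi_{K_1}(s)\phi_{K_2}(r)\,\psi\!\left(\frac{\alpha r}{h_2}-\frac s{h_1}\right)\right|^2ds\,dr\le C''r_n^2.$$
For ordinary smooth $U$ and $\alpha=0$, the last step uses (3.1) and (K2). For super smooth $U$ it uses (3.2), because the argument of $\psi$ is at most $1/\bar h$ in modulus on the support of the integrand, and $\bar h=h_1$ when $\alpha=0$.

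### A.3. Approximation of the ratio

The same computation with $L_2$ deleted gives
$$E\hat f_X(x)=f_X(x)+\tfrac12\mu_{2,1}h_1^2f_X''(x)+O(h_1^4),\qquad\operatorname{Var}\{\hat f_X(x)\}=O(h_2r_n^2),$$
with $r_n$ as in Theorem 3.1. That rate is of no larger order than the rates in Theorem 3.2. Therefore
$$\hat q_g-p(y|x)\hat f_X(x)=f_X(x)\mathrm{DB}(g)+O(h_1^4+h_2^4)+O_p(r_n).$$
Multiplying by $1/\hat f_X(x)=1/f_X(x)+O(h_1^2)+O_p(r_n)$ proves (3.3). ∎

## Appendix B: Proof of Theorem 3.2(i)

By Section A.3, it suffices to show that $\hat q_{\hat g}$ equals the right side of (A.2) plus $O_p(r_n)$.

### B.1. The transform as an integral of derivatives

**Lemma B.1.** *For $0<a\le1$ there is a function $\kappa_a$ with $\|\kappa_a\|_1\le Ca^{-b}$ such that*
$$\mathscr T_xf=\int\kappa_a(x-w)\,(1+a\partial_w)^kf(w)\,dw\tag{B.1}$$
*for every integrable $f\in C_b^k$ for which (2.1) converges absolutely. The right side is independent of $a$ for all $f\in C_b^k$, and so extends $\mathscr T_x$ to that space. The extension satisfies $\mathscr T_x(q*f_U)=q(x)$ for $q\in C_b^k$.*

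*Proof.* We use the inequality of Carlson (1934),
$$\|\kappa\|_1^2\le\|\phi_\kappa\|_2\|\phi_\kappa'\|_2.\tag{B.2}$$
It follows from Cauchy–Schwarz with weight $1+\lambda^2w^2$, Plancherel's identity, and minimization over $\lambda$.

Take a smooth partition of unity $\sum_{l\ge0}\vartheta_l=1$, with $\vartheta_l$ supported where $1+|t|\asymp2^l$, $0\le\vartheta_l\le1$ and $|\vartheta_l'|\le C2^{-l}$. Put $c_l=2^{lb}(1+a2^l)^{-k}$. By (3.1), the function $\vartheta_l(t)\psi(t)(1-iat)^{-k}$ is bounded by $Cc_l$, and its derivative by $C2^{-l}c_l$. By (B.2), it is the Fourier transform of a function with $L^1$ norm at most $Cc_l$. Since $0<b<k$, we have $\sum_lc_l\le Ca^{-b}$. Summing over $l$ gives $\kappa_a$ with $\phi_{\kappa_a}(t)=\psi(t)(1-iat)^{-k}$.

Suppose that $f,\dots,f^{(k)}$ are integrable. Then $\psi\phi_f$ is integrable, since $k>b+1$. It is also the Fourier transform of the right side of (B.1), which is continuous in $x$. So (B.1) holds. Mollifying $f$ extends it to the stated class.

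The last two assertions follow from (B.1) and (2.1) when $f$ and $q$ have compact support. They follow in general by smooth truncation and dominated convergence. ∎

### B.2. A nonrandom centring function

Let $g$ be nonrandom with $g'\in C_b^{k+3}$. The constants below depend on $g$ only through $\|g'\|_{C^{k+3}}$.

*The mean.* A change of variables gives
$$EN_g(w)=\iint L_1(u)L_2(v)\,p^*\{w+u,\ y+v+g(w+u)-g(w)\}\,du\,dv.\tag{B.3}$$
Define
$$G(u,v)=\mathscr T_x\big[w\mapsto p^*\{w+u,\ y+v+g(w+u)-g(w)\}\big].$$
All the derivatives involved are bounded. So (B.1) with $a=1$ shows that $G\in C_b^4$, and that $\mathscr T_x$ commutes with the expectation, with the integral in (B.3), and with differentiation in $(u,v)$. Thus $E\hat q_g$ is the left side of (A.1).

The chain rule and the last assertion of Lemma B.1 give
$$G(0,0)=p(x,y),\qquad G_{vv}(0,0)=p_{yy}(x,y),\qquad G_{uu}(0,0)=p_{xx}(x,y)+J_g.$$
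Hence (A.2) holds.

*The variance.* For fixed $w$, put
$$S=\frac{W-w}{h_1},\qquad T=\frac{Y-g(W)-y+g(w)}{h_2}.$$
The density of $(S,T)$ is at most $h_1h_2\|p\|_\infty$. A summand of $N_g(w)$ has the form $(h_1h_2)^{-1}K_1(S)K_2(T)$.

Since $h\le h_1$ and $h\le h_2$, applying $(1+h\partial_w)^k$ gives a finite sum of terms $(h_1h_2)^{-1}K_1^{(i)}(S)K_2^{(l)}(T)$ with bounded nonrandom coefficients. Each term has second moment at most $C/(h_1h_2)$. Minkowski's inequality in (B.1), with $a=h$, now gives
$$\operatorname{sd}(\hat q_g)\le\|\kappa_h\|_1\sup_w\operatorname{sd}\{(1+h\partial_w)^kN_g(w)\}\le Ch^{-b}\eta_n.$$
This proves the theorem when the centring function is known.

### B.3. An estimated centring function

**Lemma B.2.** *Let $g$ be as in Section B.2. There is a random variable $\xi_n\ge0$ with $E\xi_n\le C(1+\eta_n/\rho_n)$ such that, simultaneously for all $\delta\in C_b^k$ with $|\delta|_h\le\rho_n$,*
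$$|\hat q_{g+\delta}-\hat q_g|\le h^{-b}|\delta|_h\,\xi_n.$$

*Proof.* Let $\mathbb P_n$ and $P$ be the empirical and true laws of $(W,Y)$. Put $\Delta(s)=\{\delta(w+h_1s)-\delta(w)\}/h_2$. Differentiating along $g+\theta\delta$ gives
$$N_{g+\delta}(w)-N_g(w)=\int_0^1\mathbb P_nF\,d\theta,\qquad F=-\frac{K_1(S)\,\Delta(S)\,K_2'\{T-\theta\Delta(S)\}}{h_1h_2}.$$
We bound $(h\partial_w)^j\mathbb P_nF$ for $j\le k$ by splitting $\mathbb P_n=P+(\mathbb P_n-P)$.

Differentiating (B.3) along $g+\theta\delta$ shows that $PF$ is the integral against $L_1(u)L_2(v)$ of $\delta(w+u)-\delta(w)$ times $p_y^*$. Here $p_y^*$ is evaluated at the point in (B.3), with $g+\theta\delta$ in place of $g$. Hence
$$|(h\partial_w)^jPF|\le C|\delta|_h.\tag{B.4}$$

Next, $(h\partial_w)^jF$ is a finite sum of terms $(h_1h_2)^{-1}\Phi(S,T)$, where
$$\Phi(s,t)=\beta(s)K_1^{(i)}(s)K_2^{(l)}\{t-\theta\Delta(s)\},\qquad i\le k,\quad l\le k+1.$$
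The factor $\beta(s)$ is a bounded coefficient times either $\Delta(s)$ or $h^r\delta^{(r)}(w)/h_2$, for some $r\le k$. Since $\rho_n=hh_2/h_1\le h_2$, each of $\beta,\beta',\Delta,\Delta'$ is bounded by $C|\delta|_h/\rho_n\le C$. So (K4) gives
$$|\Phi_{st}(s,t)|\le C\frac{|\delta|_h}{\rho_n}\,\omega(s)\omega(t),\qquad\omega(s)=(1+|s|)^{-2}.$$

Let $\iota_s(z)=I(z\le s)-I(z\le0)$. The integral of $\Phi_{st}$ in either variable is zero, so
$$\Phi(S,T)=\iint\Phi_{st}(s,t)\,\iota_s(S)\iota_t(T)\,ds\,dt.$$
It follows that
$$|(\mathbb P_n-P)(h\partial_w)^jF|\le C\frac{|\delta|_h}{\rho_n}\,\Xi(w),\tag{B.5}$$
where
$$\Xi(w)=\frac1{h_1h_2}\iint\omega(s)\omega(t)\,\big|(\mathbb P_n-P)\{\iota_s(S)\iota_t(T)\}\big|\,ds\,dt$$
does not involve $\delta$.

Up to sign, $\iota_s(S)\iota_t(T)$ is the indicator of an event of probability at most $Ch_1h_2|st|$. Since $\int\omega(s)|s|^{1/2}ds<\infty$, we get $E\Xi(w)\le C\eta_n$ for every $w$. Inserting (B.4) and (B.5) into (B.1) with $a=h$ proves the lemma, with
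$$\xi_n=C+\frac{Ch^b}{\rho_n}\int|\kappa_h(x-w)|\,\Xi(w)\,dw.\qquad∎$$

To finish the proof of the theorem, apply Section B.2 to $g_n$. Condition F and (B.1) with $a=1$ give $J_{g_n}-J_g=O(h_2^2)$, which changes (A.2) by $O(h_1^2h_2^2)$. Also $|\delta|_h=O_p(\eta_n)=o_p(\rho_n)$, so Lemma B.2 gives $\hat q_{\hat g}-\hat q_{g_n}=O_p(h^{-b}\eta_n)$. ∎

## Appendix C: Proof of Corollary 3.1

### C.1. The local linear first step

**Lemma C.1.** *Let $f_W$, $m^*f_W$ and $E(Y^4|W=w)f_W(w)$ be as in Corollary 3.1. Let $f_W>0$ on a compact interval $I$, and let $nh_3^{3/2}\to\infty$. Then on $I$ we have $\hat m^*=m_n+\delta_n$, where $m_n$ is nonrandom,*
$$\|m_n-m^*\|_{C^{k+4}(I)}=O(h_3^2),\qquad\max_{0\le j\le k}h_3^j\sup_I|\delta_n^{(j)}|=O_p(n^{-1/2}h_3^{-3/4}).$$
*If $m^*$ is affine, then $m_n=m^*$.*

*Proof.* Let $A_l(w)$ be the sample average of $h_3^{-1}z_j^lK_3(z_j)$, where $z_j=(W_j-w)/h_3$. Let $B_l(w)$ be the same average with weights $Y_j$. Then
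$$\hat m^*=\frac{A_2B_0-A_1B_1}{A_0A_2-A_1^2}.\tag{C.1}$$
Define $m_n$ by replacing each average in (C.1) with its mean.

By Taylor's formula, the following hold in $C^{k+4}(I)$: $EA_0$ and $EA_2$ equal $f_W+O(h_3^2)$, $EB_0=m^*f_W+O(h_3^2)$, and $EA_1$ and $EB_1$ are $O(h_3)$. This gives the first bound. If $m^*$ has constant slope $\alpha$, then $EB_l=m^*EA_l+\alpha h_3EA_{l+1}$, and so $m_n=m^*$.

Let $R$ be any of the averages minus its mean. For $j\le k+1$, the function $h_3^jR^{(j)}(w)$ is an average of independent centred terms with second moments $O(h_3^{-1})$ and fourth moments $O(h_3^{-3})$. Its fourth moment is therefore $O\{(nh_3)^{-2}\}$, uniformly in $w$. Apply the inequality
$$\sup_If^4\le\frac1{|I|}\int_If^4+4\int_I|f^3f'|\le\frac C{h_3}\int_I\{f^4+(h_3f')^4\}$$
to $f=h_3^jR^{(j)}$, for $j\le k$. This gives $h_3^j\sup_I|R^{(j)}|=O_p(n^{-1/2}h_3^{-3/4})=o_p(1)$. The denominator of $m_n$ tends uniformly to $f_W^2>0$, so the chain rule in (C.1) transfers this bound to $\delta_n$. ∎

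Under the hypotheses of the corollary, $h=O(h_3)$ and $n^{-1/2}h_3^{-3/4}=o(\eta_n)$. So Condition F holds with $g_n=\chi m_n$ and $\delta=\chi\delta_n$. Theorem 3.2(i) gives the first assertion.

### C.2. Removing the cutoff

Suppose that $\psi$ is a polynomial, necessarily of degree $b$. Then $\mathscr T_xf=\psi(i\partial)f(x)$ whenever the left side is defined, and we use this formula for every smooth $f$. In particular, $J_{\chi m^*}=J_{m^*}$.

Suppose also that $K_1$ is a Schwartz function and $h\ge h_1^2$. Let two centring functions $g_1$ and $g_2$ agree on a fixed neighbourhood of $x$, with $h^j|g_1^{(j)}(x)|\le Ch_2$ for $1\le j\le b$. Observations whose covariate lies in that neighbourhood contribute equally to $\hat q_{g_1}$ and $\hat q_{g_2}$. The transform of any other summand is at most
$$\frac{Ch^{-b}}{h_1h_2}\max_{i\le b}\sup_{|s|\ge c/h_1}|K_1^{(i)}(s)|=O(h_1^4).$$
Hence $|\hat q_{g_1}-\hat q_{g_2}|\le Ch_1^4$. By Lemma C.1, this applies to $\hat m^*$ and $\chi\hat m^*$ with probability tending to one. The second assertion follows. ∎

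## Appendix D: Proof of Proposition 3.1

By exchangeability, $m^*(w)=0.9w$. The densities $p$, $f_X$ and $f_W$, and the function $m^*f_W$, are in $C_b^{16}$. The kernel $K$ is a band-limited Schwartz function. Thus both examples meet our conditions on the densities and kernels, and those of HZ.

In (a), the left side of (3.4) is of order $n^{1/8}$. Moreover $h_1^4=n^{-16/48}$ and $(nh_1^5h_2)^{-1/2}=n^{-11/48}$. In (b), we have $b=d_2=2$ and $b_2=0$, so the left side of (3.5) is $4n^{1/2}h_1^6\to\infty$.

### D.1. A lower bound when $m^*$ is known

Take $(x,y)=(0,0)$ and $\alpha=0.9$ in Section A.2. The function $\Lambda$ in (A.3) is nonnegative. Put $I_n=\iint\Lambda$, so that $|D|\le I_n$. The characteristic function
$$\phi_{W,Y}(t,\tau)=\phi_U(t)\,\phi_U(t+\tau)^9e^{-\tau^2/2}$$
is positive everywhere, and is bounded below on $[-1,1]^2$.

The support of $\Lambda$ meets at most $C/(h_1h_2)$ squares $Q$ of the unit grid. Keeping only pairs of points in the same square, and then using Cauchy–Schwarz, we obtain
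$$ED(W,Y)^2=\frac1{(2\pi)^4}\iint\Lambda(\zeta)\Lambda(\zeta')\phi_{W,Y}(\zeta-\zeta')\,d\zeta\,d\zeta'\ge c\sum_Q\Big(\int_Q\Lambda\Big)^2\ge c'h_1h_2I_n^2.$$
In both examples $\psi$ is even and increasing in $|t|$. Restricting to $h_1(t+\alpha\tau)\in[0.8,0.9]$ and $-h_2\tau\in[0.8,0.9]$ gives
$$I_n\ge\frac c{h_1h_2}\,\psi\{0.8(h_1^{-1}+0.9h_2^{-1})\}.$$
Since $ED(W,Y)=O(1)$, the standard deviation $\sigma_n$ of $\hat q_{m^*}$ satisfies
$$\sigma_n\ge cI_n(h_1h_2/n)^{1/2}\ge c'\eta_n\,\psi\{0.8(h_1^{-1}+0.9h_2^{-1})\}.$$
Also $|D|/(n\sigma_n)\le C\eta_n\to0$, so Lindeberg's condition holds. Thus $Z_n=(\hat q_{m^*}-E\hat q_{m^*})/\sigma_n$ converges in law to $N(0,1)$.

In (a), $\eta_n=n^{-19/48}$, so $\sigma_n\ge c\eta_nh_2^{-2}=cn^{-7/48}$. In (b), $\sigma_n\ge cn^{-1/2}n^{1.52^2/4}\to\infty$.

### D.2. The first step in example (a)

Let $\chi$ be smooth, compactly supported and equal to one near $0$. Put $\delta=\chi(\hat m^*-m^*)$. Lemma C.1 gives $|\delta|_h=O_p(n^{-13/32})$, while $\rho_n=n^{-1/6}$ and $\eta_n=o(\rho_n)$. By Lemma B.2,
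$$\hat q_{m^*+\delta}-\hat q_{m^*}=O_p(n^{1/4-13/32})=O_p(n^{-5/32})=o_p(\sigma_n).$$
Since $h\ge h_1^2$, Section C.2 gives $\hat q_{\hat m^*}-\hat q_{m^*+\delta}=O_p(h_1^4)=o_p(\sigma_n)$.

### D.3. Conclusion

By Section A.3, $\hat f_X(0)$ is consistent in both examples, and $\hat f_X(0)-E\hat f_X(0)=o_p(\sigma_n)$. Take $\hat g=\hat m^*$ in (a) and $\hat g=m^*$ in (b). For any bounded nonrandom sequence $\gamma_n$,
$$\hat f_X(0)\{\hat p(0|0;\hat g)-\gamma_n\}=\sigma_n\{Z_n+e_n+o_p(1)\}$$
with $e_n$ nonrandom. The limit law of $Z_n$ is continuous. Hence $|\hat p(0|0;\hat g)-\gamma_n|/a_n\to\infty$ in probability whenever $0<a_n=o(\sigma_n)$.

For (a), take $a_n=n^{-11/48}$ and $\gamma_n=p(0|0)+\mathrm{DB}(m^*)$. For (b), take $a_n=1$ and $\gamma_n=0$. ∎

## References

Carlson, F. (1934). Une inégalité. *Ark. Mat. Astr. Fys.* 25B, 1–5.

Delaigle, A., Fan, J. and Carroll, R. J. (2009). A design-adaptive local polynomial estimator for the errors-in-variables problem. *J. Amer. Statist. Assoc.* 104, 348–359.

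Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* 19, 1257–1272.

Hansen, B. E. (2004). Nonparametric conditional density estimation. Manuscript, University of Wisconsin.

Huang, X. and Zhou, H. (2020). Conditional density estimation with covariate measurement error. *Electron. J. Statist.* 14, 970–1023. Our references are to the version arXiv:2001.02673.

Hyndman, R. J., Bashtannyk, D. M. and Grunwald, G. K. (1996). Estimating and visualizing conditional densities. *J. Comput. Graph. Statist.* 5, 315–336.

Nadaraya, E. A. (1965). On non-parametric estimates of density functions and regression curves. *Theory Probab. Appl.* 10, 186–190.

Nickl, R. and Reiß, M. (2012). A Donsker theorem for Lévy measures. *J. Funct. Anal.* 263, 3306–3332.

Rosenblatt, M. (1969). Conditional probability density and regression estimators. In *Multivariate Analysis II*, 25–31. Academic Press.

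Schuster, E. F. (1969). Estimation of a probability density function and its derivatives. *Ann. Math. Statist.* 40, 1187–1195.

Scott, D. W. (2015). *Multivariate Density Estimation*, 2nd ed. Wiley.

Söhl, J. and Trabs, M. (2012). A uniform central limit theorem and efficiency for deconvolution estimators. *Electron. J. Statist.* 6, 2486–2518. arXiv:1208.0687.

Stefanski, L. A. and Carroll, R. J. (1990). Deconvoluting kernel density estimators. *Statistics* 21, 169–184.
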